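# Sign Weighted L1 Beyond State Evolution: A Short Proof of the Linear Sparsity Rate in Continual Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit continual logistic regression with the sign weighted L1 regularizer (SW-L1). Karpel, Evron, Meir and Soudry (2026) showed that, from the second task on, its excess risk is linear in the teacher's sparsity factor $s$. They derive a six-equation state evolution from the convex Gaussian min-max theorem, assume that it has a unique solution, and then estimate that solution. We give a direct proof that needs none of these steps. An exact identity, obtained by deleting columns of the data matrix, shows that the iterates stay sparse over any task horizon. A standard convexity inequality then keeps each iterate close to a soft-thresholded teacher. The only substantial outside tool is the Vapnik–Chervonenkis inequality. The argument improves the dependence on the signal strength $\nu$ from $(1+\nu)^8$ to $(1+\nu)^6$ and lets the horizon grow arbitrarily with the dimension. It also identifies the regularization strengths for which the linear rate holds.

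## 1 Introduction

A continual learner sees tasks one at a time and cannot return to old data. Regularization methods pass information forward by making the penalty of each task depend on the previous predictor. When the ground truth is sparse, a good penalty should pass on which coordinates matter without also accumulating the coordinates selected by mistake.

Karpel et al. (2026) proposed such a penalty,

$$
f(\mathbf w,\mathbf w_{t-1})=\sum_{j=1}^d\frac{|w_j|}{[\operatorname{sign}(w_j)\,w_{t-1,j}]_++\epsilon}.
$$

It is induced by weighted L2 regularization of a two-layer diagonal linear network, since $\min_{ab=w}(a^2+b^2)/2=|w|$. Their main result (Theorem 7) bounds its excess risk by $O(s)$, whereas ordinary continual L1 regularization pays $s\log(1/s)$ over a fixed horizon.

To our knowledge, theirs is the only existing proof. It first characterizes the limiting law of every iterate through the convex Gaussian min-max theorem (CGMT). It then controls six implicitly defined parameters per task, using a compactness argument and several perturbation estimates. We show that the rate can be read directly from the optimization problem.

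Our contributions are:

- We bound the number of false positives at every task, using only optimality conditions and the independence of the features.
- We deduce the linear rate with no state evolution and no uniqueness assumption. The bound is uniform in the horizon and has a better dependence on $\nu$.
- We make the role of the regularization strength $\lambda$ explicit. The original proof lets the sparsity threshold depend on $\lambda$, although the printed threshold omits this. We prove that the dependence cannot be removed.

## 2 Setting: Continual Logistic Regression with SW-L1

**Statistical data model.** We use the model of Karpel et al. (2026). Fix $s\in(0,1)$, $\nu>0$ and $\rho\in[0,\frac12)$. The teacher $\mathbf w_\star\in\mathbb R^d$ has i.i.d. entries, each equal to $0$ with probability $1-s$ and drawn from $\mathcal N(0,\nu^2/s)$ otherwise. Every task supplies $n$ fresh independent samples with

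$$
\mathbf x\sim\mathcal N(\mathbf 0,d^{-1}\mathbf I),\qquad 
\mathbb P(y=1\mid\mathbf x)=\rho+(1-2\rho)\,\phi'(\mathbf x^\top\mathbf w_\star),
$$

where $y\in\{0,1\}$ and $\phi(z)=\log(1+e^z)$.

**Loss metric.** The risk is $\mathcal L(\mathbf w)=\mathbb E[\phi(\mathbf x^\top\mathbf w)-y\,\mathbf x^\top\mathbf w]$, and the excess risk is $\mathcal E(\mathbf w)=\mathcal L(\mathbf w)-\inf\mathcal L$. We write $\widehat{\mathcal L}_t$ for the average of the same loss over the samples of task $t$.

**Studied algorithm.** Starting from $\mathbf w_0=\mathbf 0$, the learner takes

$$
\mathbf w_t\in\operatorname*{argmin}_{\mathbf w}F_t(\mathbf w),\qquad 
F_t(\mathbf w)=\widehat{\mathcal L}_t(\mathbf w)+\frac\lambda d\,f(\mathbf w,\mathbf w_{t-1}).
$$

A minimizer exists because the loss is nonnegative and the penalty is coercive. Ties may be broken by any measurable rule based on the data seen so far.

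**The nature of our analysis.** We let $n,d\to\infty$ with $n/d\to\delta>0$ and with $s,\nu,\rho,\lambda$ fixed. A statement holds *with high probability* (w.h.p.) if its failure probability tends to zero, uniformly in the task index.

**Notation.** We set

$$
\ell=\log\frac{64}{s},\qquad \tau=\sqrt{\frac{2\ell}{\delta}},\qquad \epsilon=\frac\lambda\tau,\qquad K=(1+\nu)^3,\qquad \mu=\frac{(1-2\rho)\nu}{1+\nu}.
$$

This is the original choice of $\epsilon$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 Analysis

### 3.1 A Direct Bound on the Excess Risk

**Theorem 1 (SW-L1 attains a linear rate in $s$).** *There are universal constants $c_\star,C>0$ such that the following holds. Suppose that*

$$
\frac{s\ell}{\delta}\le\frac{c_\star}{K^2}\qquad\text{and}\qquad\frac{s\ell^3}{\delta}\le\mu^2. \tag{1}
$$

*Then, for every $\lambda>0$ and every $T\ge2$, w.h.p.,*

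$$
\mathcal E(\mathbf w_T)\le C\left(K^2\,\frac{s}{\delta}+K\,\frac{\lambda\tau s^{3/2}}{\mu}\right). \tag{2}
$$

The proof, in Appendices A and B, has three steps.

1. **The iterates stay sparse.** A new false positive appears with probability at most $s/32$, and an old one survives with probability at most about $1/2$. Deleting columns lets us multiply these probabilities as though the coordinates were independent.
2. **Sparse iterates track a soft-thresholded teacher.** Replacing $\widehat{\mathcal L}_t$ by $\mathcal L$ gives a problem with an explicit solution $\mathbf v_t$. The mean squared difference between $\mathbf w_t$ and $\mathbf v_t$ is $O(s)$, already at $t=1$.
3. **One task removes the logarithm.** Since $\mathbf w_{T-1}$ is close to $\mathbf v_{T-1}$, it is large and has the correct sign on most of the teacher's support. Those coordinates are barely penalized at task $T$.

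### 3.2 Recovering the Original Theorem

Write $\log_+x=\max\{1,\log x\}$. The precise form of Theorem 7, in the appendix of Karpel et al. (2026), bounds the limiting excess risk by $C(1+\nu)^8s/\delta$ under the condition

$$
s\le c\,\min\left\{\frac{\delta}{(1+\nu)^4\log_+\frac{1+\nu}{\delta}},\ \ \frac{\delta\mu^2}{\log_+^3\frac1{\delta\mu^2}},\ \ \frac{\delta}{(1+\nu)^{24}}\right\}. \tag{3}
$$

Their proof has one further requirement. When treating the active coordinates, it decreases the sparsity threshold until a term of order $\lambda^2s^{3/2}/(\mu\tau)$ is at most $s/(2\delta)$. It therefore uses

$$
\frac{\lambda^2s^{3/2}}{\mu\tau}\le C\,\frac s\delta, \tag{4}
$$

which holds for every fixed $\lambda>0$ once $s$ is small enough.

**Corollary 2 (The theorem of Karpel et al., with a smaller exponent).** *For a small enough universal $c$, condition (3) implies (1). Under (3) and (4), for every $T\ge2$, w.h.p.,*

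$$
\mathcal E(\mathbf w_T)\le C(1+\nu)^6\,\frac s\delta .
$$

*In particular, this bound holds for every $\lambda>0$ and all sufficiently small $s$.*

Whenever the excess risk has a deterministic limit in probability, as it does in the original formulation, that limit obeys the same bound.

**Can the threshold be independent of $\lambda$?** It cannot. As $\lambda$ grows, so does $\epsilon$, and the penalty forgets the previous predictor.

**Proposition 3 (Very large $\lambda$ restores the logarithm).** *Fix $\nu,\rho,\delta$. There are $c',C',s'>0$, depending only on these parameters, such that for all $s\le s'$, $\lambda>0$ and $T\ge2$, w.h.p.,*

$$
\mathcal E(\mathbf w_T)\ge c's\,\min\{\lambda\sqrt{s\ell},\ \ell\}-C's .
$$

Taking $\lambda=1/s$ shows that (3) alone cannot give the linear rate for all $\lambda$. Combined with (2), the proposition shows that as $s\to0$ the linear rate holds exactly when $\lambda\sqrt{s\ell}$ stays bounded. Corollary 2 and Proposition 3 are proved in Appendix C. The upper bounds do not use Proposition 3.

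## 4 Related Work & Discussion

**Precise asymptotics.** The model, the regularizer and the linear rate are due to Karpel et al. (2026). So is the observation that an old false positive survives with probability about one half, which they apply to the limiting scalar recursion. Our Lemma 4 makes it valid in finite dimension. Their state evolution gives more than a rate, namely the limiting law of the iterates for general regularizers, and we do not reprove that characterization. Kaushik et al. (2024) obtain precise asymptotics for related reweighted least-squares algorithms with fresh batches.

**Reweighted L1.** Reducing the bias of L1 through data-dependent weights is a classical idea (Zou, 2006; Candès et al., 2008). Multistage versions on a single dataset were analyzed by Zhang (2010) and, for general convex losses, by Huang and Zhang (2012). Our third step follows this line of work. The comparison with the *population* penalized solution follows van de Geer (2018), who uses it for the Lasso in linear regression.

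**False positives and deletion arguments.** Solving a restricted problem and testing the omitted columns against its residual is the primal–dual witness method of Wainwright (2009). Breheny (2019) and Drysdale et al. (2019) use optimality conditions to estimate the expected number of false selections. Our product identity is in the spirit of the sampling lemma of Gärtner and Welzl (2001) and of the support-constraint identities of Campi and Garatti (2018), with columns playing the part of constraints.

**Curvature and noise.** Our curvature estimate adapts the small-ball argument for sparse vectors of Lecué and Mendelson (2017). Measuring Gaussian noise by its distance to a set of subgradients is standard (Chandrasekaran et al., 2012).

**Open directions.** Lemma 4 needs only independence, symmetry and sub-Gaussian tails of the irrelevant features. This suggests looking for a linear rate beyond Gaussian data. Correlated features would require a different sparsity argument.

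---

# Supplementary Materials: Proofs

## A Auxiliary Lemmas

**Normalization.** On $\mathbb R^d$ we use $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/d$ and $\|\mathbf v\|^2=\langle\mathbf v,\mathbf v\rangle$, so that $\mathbf x^\top\mathbf v\sim\mathcal N(0,\|\mathbf v\|^2)$. Gradients and distances refer to this inner product. Put $\eta=1/(1+\nu)$, so $K=\eta^{-3}$.

The penalty at task $t$ is $R_t(\mathbf w)=\frac1d\sum_jr_{t,j}(w_j)$, where

$$
r_{t,j}(u)=\tau^+_{t,j}[u]_++\tau^-_{t,j}[-u]_+,\qquad 
\tau^\pm_{t,j}=\frac{\tau\epsilon}{\epsilon+[\pm w_{t-1,j}]_+}\in(0,\tau].
$$

At least one of the two thresholds equals $\tau$, and both do if $w_{t-1,j}=0$. Let $S$ be the support of $\mathbf w_\star$, and let $A_t=\{j\notin S:w_{t,j}\ne0\}$ be the set of false positives.

**Conditioning on the teacher.** Realize the teachers for all $d$ as initial segments of one i.i.d. sequence. We fix a realization for which the strong law of large numbers holds for the finitely many coordinate averages used below. The unconditional statements follow by dominated convergence. Since $e^{-\tau^2\delta/2}=s/64$, we may take $d$ so large that

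$$
\|\mathbf w_\star\|\le1/\eta,\qquad |S|\le2sd,\qquad e^{-\tau^2n/(2d)}\le s/32. \tag{5}
$$

**Standard facts.** For $Z\sim\mathcal N(0,1)$ and $u\ge0$,

$$
\mathbb P(|Z|\ge u)\le e^{-u^2/2},\qquad \mathbb E\big[[|Z|-u]_+^2\big]\le e^{-u^2/2}. \tag{6}
$$

Both follow by integrating $e^{-(u+z)^2/2}\le e^{-u^2/2}e^{-z^2/2}$ over $z\ge0$, with weights $1$ and $z^2$.

We also use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). If a class of sets picks out at most $m$ subsets of any $n$ points, then the empirical measure $\mathbb P_n$ of $n$ i.i.d. samples satisfies

$$
\mathbb P\Big(\sup_H|\mathbb P_n(H)-\mathbb P(H)|>u\Big)\le8m\,e^{-nu^2/32}. \tag{7}
$$

For affine half-spaces in $\mathbb R^k$ and $n\ge k+1$, Sauer's lemma gives $m\le(en/(k+1))^{k+1}$ (ibid., Chapter 13).

### A.1 The Iterates Stay Sparse

**Lemma 4 (Few false positives).** *For every $t\ge0$, $\ \mathbb P(|A_t|>sd)\le e^{-sd/2}$.*

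*Proof.* Fix $t\ge1$ and condition on the earlier tasks. Let $\mathbf X$ be the data matrix of task $t$, with columns $\mathbf X_j$, and let $\mathbf y$ be the labels.

For $I\subseteq S^c$, minimize $F_t$ subject to $\mathbf w_I=\mathbf 0$. The loss is strictly convex in $\mathbf X\mathbf w$, so all minimizers share one residual

$$
\boldsymbol\xi^I=\phi'(\mathbf X\mathbf w)-\mathbf y\in[-1,1]^n.
$$

This residual is a function of $\mathbf y$ and of the columns outside $I$. Since the teacher vanishes on $I$, it is independent of the columns in $I$. Write $\boldsymbol\xi=\boldsymbol\xi^\varnothing$.

A vector $\mathbf w$ minimizes $F_t$ if and only if

$$
-\tfrac dn\mathbf X_j^\top\big(\phi'(\mathbf X\mathbf w)-\mathbf y\big)\in\partial r_{t,j}(w_j)\quad\text{for all }j. \tag{8}
$$

Call $j$ *slack for* $\mathbf a\in[-1,1]^n$ if $-\tau^-_{t,j}<-\frac dn\mathbf X_j^\top\mathbf a<\tau^+_{t,j}$. By (8), if $j$ is slack for $\boldsymbol\xi$, then $w_{t,j}=0$. We claim that

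$$
\text{all }j\in I\text{ are slack for }\boldsymbol\xi\iff\text{all }j\in I\text{ are slack for }\boldsymbol\xi^I, \tag{9}
$$

and that $\boldsymbol\xi=\boldsymbol\xi^I$ on this event. If the left side holds, then $\mathbf w_t$ vanishes on $I$, so it solves the restricted problem. If the right side holds, then a restricted minimizer satisfies (8) on $I$ as well as off $I$, so it solves the full problem. In both cases the residuals agree, which proves the claim.

For deterministic $\mathbf a\in[-1,1]^n$ and $j\notin S$, let $\pi_j(\mathbf a)$ be the probability that $j$ is slack for $\mathbf a$. The variable $\frac dn\mathbf X_j^\top\mathbf a$ is centered Gaussian with variance at most $d/n$. Both thresholds equal $\tau$ when $j\notin A_{t-1}$. Otherwise one equals $\tau$ and the other is positive. Hence (5) and (6) give

$$
\pi_j(\mathbf a)\ge1-p_j,\qquad p_j=\frac s{32}+\frac12\,\mathbf 1\{j\in A_{t-1}\}.
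$$

Define

$$
U_j=\frac{1-p_j}{\pi_j(\boldsymbol\xi)}\,\mathbf 1\{j\text{ is slack for }\boldsymbol\xi\}\in[0,1].
$$

By (9), we may replace $\boldsymbol\xi$ by $\boldsymbol\xi^I$ throughout the product $\prod_{j\in I}U_j$. Integrating over the independent columns in $I$ then cancels the denominators:

$$
\mathbb E\prod_{j\in I}U_j=\prod_{j\in I}(1-p_j)\qquad\text{for every }I\subseteq S^c. \tag{10}
$$

Since $U_j=0$ on $A_t$, we have $2^{|A_t|}\le\prod_{j\notin S}(2-U_j)$. Expanding this product and applying (10) to each term yields

$$
\mathbb E\big[2^{|A_t|}\mid\text{earlier tasks}\big]\le\prod_{j\notin S}(1+p_j)\le e^{sd/32}\,(3/2)^{|A_{t-1}|}.
$$

Let $m_t=\mathbb E\,2^{|A_t|}$. As $3/2\le2^{3/4}$, Jensen's inequality gives $m_t\le e^{sd/32}m_{t-1}^{3/4}$. Starting from $m_0=1$, induction gives $m_t\le e^{sd/8}$. Markov's inequality finishes the proof, because $\log2-\frac18>\frac12$. ∎

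### A.2 The Population Problem

Let $h(q)=\mathbb E\,\phi''(qZ)\in(0,\frac14]$. The function $\phi''$ is even and decreases on $[0,\infty)$, so $h$ is nonincreasing for $q\ge0$. Gaussian integration by parts gives

$$
\nabla\mathcal L(\mathbf w)=h(\|\mathbf w\|)\,\mathbf w-\mathbf b,\qquad \mathbf b=(1-2\rho)\,h(\|\mathbf w_\star\|)\,\mathbf w_\star. \tag{11}
$$

The second derivative of $\mathcal L$ at $\mathbf w$ in a direction $\boldsymbol\theta$ is $\mathbb E[\phi''(\mathbf x^\top\mathbf w)(\mathbf x^\top\boldsymbol\theta)^2]$. In particular, $\mathcal L$ is convex and $\frac14$-smooth.

**Lemma 5 (A slab with curvature).** *If $\|\mathbf v\|\le1/\eta$ and $\|\boldsymbol\theta\|=1$, then the set*

$$
H(\mathbf v,\boldsymbol\theta)=\{\mathbf x:\ |\mathbf x^\top\mathbf v|\le1,\ \ \mathbf x^\top\boldsymbol\theta\ge\eta/2\}
$$

*has probability at least $\eta/60$. Consequently, $h(\|\mathbf v\|)\ge c\eta$, and $\mathcal L$ is $(c/K)$-strongly convex on the ball of radius $1/\eta$.*

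*Proof.* We can write $\mathbf x^\top\mathbf v=\pm\|\mathbf v\|Z$ and $\mathbf x^\top\boldsymbol\theta=\alpha Z+\beta Z'$, where $Z,Z'$ are independent standard Gaussians, $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. The event $\{\eta/2\le Z\le\eta,\ Z'\ge1\}$ has probability at least $\eta/60$. It implies $\mathbf x\in H(\mathbf v,\boldsymbol\theta)$, since $\alpha+\beta\ge1$. On that set $\phi''(\mathbf x^\top\mathbf v)\ge\phi''(1)$ and $(\mathbf x^\top\boldsymbol\theta)^2\ge\eta^2/4$, which gives both consequences. ∎

For $j\in S$, let $\tau_{t,j}$ be the threshold $\tau^\pm_{t,j}$ whose sign is that of $w_{\star,j}$. Define $\mathbf z_t$ to be zero off $S$, and set

$$
z_{t,j}=\operatorname{sign}(b_j)\,[|b_j|-\tau_{t,j}]_+\quad(j\in S),\qquad\qquad B_t=\frac1d\sum_{j\in S}\tau_{t,j}^2 .
$$

We have $\|\mathbf z_t\|\le\|\mathbf b\|\le\|\mathbf w_\star\|\,h(\|\mathbf w_\star\|)$. By continuity, there is a smallest $q_t\in[0,\|\mathbf w_\star\|]$ with $q_th(q_t)=\|\mathbf z_t\|$. Define

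$$
\mathbf v_t=\mathbf z_t/h(q_t).
$$

This vector is supported in $S$, has norm $q_t\le1/\eta$, and is determined before task $t$ is sampled.

**Lemma 6 (The population solution).** *For every $j$, $\ -\nabla\mathcal L(\mathbf v_t)_j\in\partial r_{t,j}(v_{t,j})$. Moreover, $\|\nabla\mathcal L(\mathbf v_t)\|^2\le B_t$ and $\mathcal E(\mathbf v_t)\le CKB_t$.*

*Proof.* By (11), $-\nabla\mathcal L(\mathbf v_t)=\mathbf b-\mathbf z_t$. This vector vanishes off $S$, and

$$
-\nabla\mathcal L(\mathbf v_t)_j=\operatorname{sign}(b_j)\min\{|b_j|,\tau_{t,j}\}\qquad(j\in S). \tag{12}
$$

The first two claims follow. The same construction with $\mathbf b$ in place of $\mathbf z_t$ gives a stationary point of $\mathcal L$, hence a global minimizer, in the ball of radius $1/\eta$. Strong convexity on that ball gives $\mathcal E(\mathbf v_t)\le CK\|\nabla\mathcal L(\mathbf v_t)\|^2$. ∎

### A.3 The Iterates Track the Population Solution

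**Lemma 7 (Tracking).** *Suppose that $s\ell/\delta\le c_\star/K^2$ for a small enough universal $c_\star$. Then, for every $t\ge1$, w.h.p.,*

$$
\|\mathbf w_t-\mathbf v_t\|^2\le CK^2s/\delta .
$$

*Proof.* Condition on the earlier tasks. By Lemma 4, we may assume that $J=S\cup A_{t-1}$ has at most $3sd$ elements. All estimates below are uniform over such histories. Write $\mathbf v=\mathbf v_t$, and define

$$
\mathbf g=\nabla\widehat{\mathcal L}_t(\mathbf v)-\nabla\mathcal L(\mathbf v),\qquad 
D(\boldsymbol\Delta)=\widehat{\mathcal L}_t(\mathbf v+\boldsymbol\Delta)-\widehat{\mathcal L}_t(\mathbf v)-\langle\nabla\widehat{\mathcal L}_t(\mathbf v),\boldsymbol\Delta\rangle .
$$

By Lemma 6, every coordinate contributes a nonnegative amount to

$$
R_t(\mathbf v+\boldsymbol\Delta)-R_t(\mathbf v)+\langle\nabla\mathcal L(\mathbf v),\boldsymbol\Delta\rangle .
$$

A coordinate $j\notin J$ contributes exactly $\tau|\Delta_j|/d$. The expression is therefore at least $-\langle\mathbf u,\boldsymbol\Delta\rangle$ for every $\mathbf u$ in the box $Q=\{\mathbf u:\mathbf u_J=\mathbf 0,\ \max_j|u_j|\le\tau\}$. Choosing the point of $Q$ nearest to $\mathbf g$ gives

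$$
F_t(\mathbf v+\boldsymbol\Delta)-F_t(\mathbf v)\ge D(\boldsymbol\Delta)-\operatorname{dist}(\mathbf g,Q)\,\|\boldsymbol\Delta\|\qquad\text{for all }\boldsymbol\Delta. \tag{13}
$$

**Noise.** Put $a_i=\phi'(\mathbf x_i^\top\mathbf v)-y_i\in[-1,1]$, so that $\mathbf g=\frac dn\sum_i(a_i\mathbf x_i-\mathbb E[a_i\mathbf x_i])$. Let $\mathbf P$ be the orthogonal projection onto $\operatorname{span}(\mathbf w_\star,\mathbf v)$. The vectors $(\mathbf I-\mathbf P)\mathbf x_i$ are independent of the $a_i$. Thus $(\mathbf I-\mathbf P)\mathbf g$ has the law of $\sigma(\mathbf I-\mathbf P)\mathbf Z$, where

$$
\sigma^2=\frac{d}{n^2}\sum_ia_i^2\le\frac dn
$$

and $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\sigma$. Since $\mathbf P$ has rank at most two, $\mathbb E\|\mathbf P\mathbf g\|^2$ and $\mathbb E\|\sigma\mathbf P\mathbf Z\|^2$ are both at most $2/n$. So it suffices to bound

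$$
\operatorname{dist}(\sigma\mathbf Z,Q)^2\le\frac dn\,W,\qquad 
W=\frac1d\sum_{j\in J}Z_j^2+\frac1d\sum_{j\notin J}\big[|Z_j|-\tau\sqrt{n/d}\,\big]_+^2 .
$$

By (5) and (6), $\mathbb EW\le3s+s/32$. Also $\operatorname{Var}W\le3/d$, so $W\le4s$ w.h.p. It follows that, w.h.p.,

$$
\operatorname{dist}(\mathbf g,Q)\le3\sqrt{s/\delta}. \tag{14}
$$

**Curvature.** Let $k=\min\{d,\lceil3sd\rceil\}$. For large $d$ we have $sd\le k$ and $k+1\le4sd\le n$. Consider the sets $H(\mathbf v,\boldsymbol\theta)$, where $\boldsymbol\theta$ ranges over $k$-sparse unit vectors. Each is a fixed slab intersected with a half-space in $k$ coordinates. They therefore pick out at most $m=(ed/k)^k(en/(k+1))^{k+1}$ subsets of $n$ points. Using $x\log(e/x)\le2\sqrt x$ on $(0,1]$, we obtain

$$
\frac{\log m}{n}\le\frac kn\log\frac es+2\sqrt{\frac{k+1}n}\le C\sqrt{\frac{s\ell}\delta}\le C\sqrt{c_\star}\,\eta^3 .
$$

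For small $c_\star$, the right side of (7) with $u=\eta/120$ tends to zero. By Lemma 5, w.h.p. each of these sets then contains at least $n\eta/120$ samples.

Now let $\boldsymbol\Delta\ne\mathbf 0$ be $k$-sparse with $\|\boldsymbol\Delta\|\le1$. The quantity $D(\boldsymbol\Delta)$ is the average of the nonnegative terms

$$
\phi(\mathbf x_i^\top\mathbf v+u_i)-\phi(\mathbf x_i^\top\mathbf v)-\phi'(\mathbf x_i^\top\mathbf v)\,u_i,\qquad u_i=\mathbf x_i^\top\boldsymbol\Delta,
$$

each of which is nondecreasing in $u_i\ge0$. If $\mathbf x_i\in H(\mathbf v,\boldsymbol\Delta/\|\boldsymbol\Delta\|)$, then $u_i\ge\eta\|\boldsymbol\Delta\|/2$. Taylor's theorem at this smaller value bounds the term below by $\frac12\phi''(2)(\eta\|\boldsymbol\Delta\|/2)^2$. Hence, w.h.p., simultaneously for all such $\boldsymbol\Delta$,

$$
D(\boldsymbol\Delta)\ge c\,\|\boldsymbol\Delta\|^2/K. \tag{15}
$$

**Conclusion.** By Lemma 4 and (5), $\mathbf w_t-\mathbf v$ is $k$-sparse w.h.p. Take

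$$
\boldsymbol\Delta=\frac{\mathbf w_t-\mathbf v}{\max\{1,\|\mathbf w_t-\mathbf v\|\}}.
$$

Convexity gives $F_t(\mathbf v+\boldsymbol\Delta)\le F_t(\mathbf v)$, so (13)–(15) imply $\|\boldsymbol\Delta\|\le CK\sqrt{s/\delta}$. For small $c_\star$ this is less than $1$, and therefore $\boldsymbol\Delta=\mathbf w_t-\mathbf v$. ∎

## B Proof of Theorem 1

By smoothness and Lemmas 6 and 7, w.h.p.,

$$
\begin{aligned}
\mathcal E(\mathbf w_T)&\le\mathcal E(\mathbf v_T)+\|\nabla\mathcal L(\mathbf v_T)\|\,\|\mathbf w_T-\mathbf v_T\|+\tfrac18\|\mathbf w_T-\mathbf v_T\|^2\\
&\le CKB_T+CK^2s/\delta .
\end{aligned} \tag{16}
$$

It remains to bound $B_T$ for $T\ge2$. Set

$$
M=\epsilon+\frac{3K\mu}{\ell\sqrt s},\qquad \psi(u)=\frac M{M+[u]_+}.
$$

The second condition in (1) says that $\mu/(\ell\sqrt s)\ge\tau/\sqrt2$. Hence $M\ge2K\tau\ge2\tau$.

Fix $j\in S$. Since $M\ge\epsilon$, we have $\tau_{T,j}\le\tau\,\psi(\operatorname{sign}(b_j)\,w_{T-1,j})$. By construction,

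$$
\operatorname{sign}(b_j)\,v_{T-1,j}\ge|z_{T-1,j}|\ge|b_j|-\tau\ge|b_j|-M/2 .
$$

The function $\psi$ is $(1/M)$-Lipschitz, so

$$
\tau_{T,j}\le\tau\left(\frac{2M}{M+|b_j|}+\frac{|w_{T-1,j}-v_{T-1,j}|}M\right). \tag{17}
$$

Lemma 5 and (11) give $|b_j|\ge c\mu|w_{\star,j}|/\nu$. The nonzero entries of the teacher are distributed as $\nu Z/\sqrt s$, and the density of $Z$ is less than $1$. The law of large numbers therefore gives

$$
\limsup_{d\to\infty}\frac1d\sum_{j\in S}\Big(\frac M{M+|b_j|}\Big)^2
\le s\int_{\mathbb R}\Big(1+\frac{c\mu|z|}{M\sqrt s}\Big)^{-2}\mathrm dz
=\frac{2Ms^{3/2}}{c\mu}.
$$

Square (17), sum over $S$, and apply Lemma 7 at task $T-1\ge1$. W.h.p.,

$$
B_T\le C\left(\frac{\tau^2Ms^{3/2}}\mu+\frac{\tau^2K^2}{M^2}\cdot\frac s\delta\right)
\le C\left(\frac{\lambda\tau s^{3/2}}\mu+K\,\frac s\delta\right).
$$

The last step uses $\tau^2\epsilon=\lambda\tau$, $\ \tau^2/\ell=2/\delta$ and $M\ge2K\tau$. Substituting into (16) proves (2). We used Lemma 7 only twice, so the failure probability tends to zero uniformly in $T$. ∎

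## C Proofs for Section 3.2

### C.1 Proof of Corollary 2

Let $\Lambda=\log_+\frac1{\delta\mu^2}$ and $x=s\Lambda^3/(\delta\mu^2)$. Condition (3) gives $x\le c$, and

$$
\ell=\log\frac{64}x+\log\frac1{\delta\mu^2}+3\log\Lambda\le\Lambda\Big(\log\frac{64}x+4\Big).
$$

Hence $s\ell^3/(\delta\mu^2)\le x(\log(64/x)+4)^3\le1$ for small $c$. Since $\mu\le1$, the last entry of (3) now gives

$$
\frac{s\ell}\delta=\Big(\frac{s\ell^3}\delta\Big)^{1/3}\Big(\frac s\delta\Big)^{2/3}\le\frac{c^{2/3}}{(1+\nu)^{16}}\le\frac{c_\star}{K^2}.
$$

This proves (1). Finally, $\lambda\tau\le\lambda^2/\tau+\tau^3$, and (1) gives $\tau^3s^{3/2}/\mu\le3s/\delta$. Under (4), the second term of (2) is therefore at most $CKs/\delta$. ∎

### C.2 Proof of Proposition 3

Here $c',C'$ depend only on $\nu,\rho,\delta$ and may change from line to line. Take $s$ small enough for (1), and put $u=\min\{\epsilon,s^{-1/2}\}$. Since $\tau^2s^{3/2}u=\min\{\lambda\tau s^{3/2},\tau^2s\}$, it suffices to prove that

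$$
\mathcal E(\mathbf w_T)\ge c'\tau^2s^{3/2}u-C's .
$$

If $u<1/(\ell\sqrt s)$, then $\tau^2s^{3/2}u\le2s/\delta$ and the claim is trivial. So assume that $u\ge1/(\ell\sqrt s)$.

Let $I=\{j:u/2\le|w_{\star,j}|\le u\}$. By the law of large numbers, for large $d$,

$$
|I|\ge c'ds^{3/2}u\ge c'ds/\ell .
$$

For $j\in I$ and small $s$, we have $|b_j|\ge c'u\ge\tau$. Since $h$ is nonincreasing, we also have $|v_{T-1,j}|\le|b_j|/h(\|\mathbf w_\star\|)\le u$.

By Lemma 7, w.h.p. the number of coordinates with $|w_{T-1,j}-v_{T-1,j}|>u$ is at most $C'ds/u^2\le C'ds^2\ell^2$. For small $s$ this is at most $|I|/2$. On the rest of $I$ we have $|w_{T-1,j}|\le2\epsilon$, and hence $\tau_{T,j}\ge\tau/3$. By (12),

$$
\|\nabla\mathcal L(\mathbf v_T)\|^2\ge c'\tau^2s^{3/2}u .
$$

Since $\mathcal L$ is $\frac14$-smooth, a second application of Lemma 7 gives, w.h.p.,

$$
\mathcal E(\mathbf w_T)\ge2\|\nabla\mathcal L(\mathbf w_T)\|^2\ge\|\nabla\mathcal L(\mathbf v_T)\|^2-\tfrac18\|\mathbf w_T-\mathbf v_T\|^2\ge c'\tau^2s^{3/2}u-C's .\qquad\blacksquare
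$$
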